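# The Error of the Dual Algorithm with Varying $l^p$ Norms for Complex Systems $Ax=b$

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $A$ be a complex $m\times n$ matrix of rank $n$, $1\le n<m$, let $U$ be its range, and let $b\in\mathbb C^m\setminus U$. We write $\langle x,f\rangle=\sum x_j\bar f_j$; the symbols $|x|$ and dist refer to the Euclidean norm. For $1<p<\infty$ let $P_pb$ be the best $l^p$ approximation to $b$ from $U$. Let $P_\infty b$ be the *strict approximation* of Rice [8], i.e., the Chebyshev approximation for which the moduli of the errors, in decreasing order, are lexicographically least.

Borowsky [3, Theorem 3] treats $Ax=b$ by solving approximately the dual problems for a sequence of strictly convex norms. For the $l^p$ norm, a stage of his algorithm works with vectors
$$f\in U^\perp,\qquad \|f\|_q=1,\qquad \langle b,f\rangle>0\qquad(1/p+1/q=1),\tag{1.1}$$
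and their *dual vectors* $f'$, defined by $\|f'\|_p=\langle f',f\rangle=1$. The stage ends when
$$\operatorname{dist}(f',U+\mathbb Cb)\le\varepsilon,\tag{1.2}$$
and it returns the least squares solution $\hat x$ of $Ax=b-\langle b,f\rangle f'$. Up to constant factors, (1.2) is his Step 4, with $\varepsilon=1/\nu$ at the $\nu$th stage. He shows that the limit points of the outputs are best approximate solutions in the limiting norm. We ask how much accuracy the test (1.2) guarantees.

For real data the answer follows from known results. Descloux [4] proved that $P_pb\to P_\infty b$, and Egger and Huotari [5] obtained the rate $O(1/p)$. Extending work of Holmes and Kripke [7], Berens, Finzel, Li, and Xu [2] showed that $P_p$ has a Lipschitz constant independent of $p$ (see also [6]). Hence a fixed real system, solved in real arithmetic, has error $O(\varepsilon+1/p)$. Borowsky's theorem, however, is stated in $\mathbb C^m$. There Bartelt and Swetits [1] proved a Lipschitz condition at each fixed $b$, for $p=\infty$ and Haar subspaces. We know of no earlier complex estimates that are uniform in $b$ and $p$.

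We shall find the exact worst-case orders. Put
$$c=m-n,\qquad d=\min\{n,\lfloor c/2\rfloor\},\qquad
\lambda_p=\begin{cases}(\log p)/p&\text{if $c$ is odd and $c<2n$,}\\ 1/p&\text{otherwise.}\end{cases}$$
For $c\ge2$, $|b|\le1$, $2\le p<\infty$, and $0\le\varepsilon\le1$, we prove (Theorem 3) that
$$|A\hat x-P_\infty b|\le C(A)\,(\varepsilon+\lambda_p)^{1/2^d}.$$
For each such $m$ and $n$ there is one matrix of zeros and ones for which the supremum over $b$ and $f$ has exactly this order for large $p$, including the logarithm. For 30 equations in 10 unknowns the exponent is $1/1024$.

The proof rests on the worst-case modulus of continuity of $P_p$, which we determine uniformly for $2\le p\le\infty$ (Theorem 1). The uniform Lipschitz theorem of [2] fails over $\mathbb C$. For the worst subspace of the given dimensions, the Lipschitz constant has order $p^{d/2}$ as $p\to\infty$, and order $(p-1)^{-\min\{n,c-1\}/2}$ as $p\to1$ (Theorem 2).

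Some ingredients have precedents. The square root behavior of Chebyshev centers is known (see [10]). Iterated square roots occur in Sturm's error bounds for matrix inequalities [9], and Vavasis and Ye [11] sort coordinates into layers by weight. The main new step is Lemma 2, which shows that each square root uses up *two* dimensions of $U^\perp$.

## 2. RESIDUAL VECTORS

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $m$ and $U$. In inductive arguments $U$ may be any subspace, with dimension $n$ and codimension $c$.

Call $r$ a *$p$-residual* if $P_pr=0$. A complex multiple of a $p$-residual is again one. For $p<\infty$ put $Jz=|z|^{p-1}\operatorname{sgn}z$, and apply $J$ to vectors coordinatewise. Then $r$ is a $p$-residual if and only if $Jr\in U^\perp$. If $\|r\|_p=1$, then $\|Jr\|_q=1$ and $r$ is the dual vector of $Jr$; for $p\ge2$ we also have $m^{-1/2}\le|Jr|\le1$.

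The first lemma is the standard argument of [4, 8], written for complex scalars.

**LEMMA 1.** *The strict approximation is unique, and $P_pb\to P_\infty b$ as $p\to\infty$. A vector $s$ is an $\infty$-residual if and only if*
$$\max_{u_j\ne0}|s_j+u_j|\ \ge\ \max_{u_j\ne0}|s_j|\qquad\text{for all }u\in U\setminus\{0\}.\tag{2.1}$$

*Proof.* A lexicographic minimum exists by compactness. It satisfies (2.1), since otherwise $s+u$ would be smaller. If $s$ and $s+u$ both satisfy (2.1), with $0\ne u\in U$, they have the same maximum modulus on the support of $u$. Their midpoint has a smaller one there, contrary to (2.1). Finally, every limit point of $r=b-P_pb$ satisfies (2.1), for otherwise $\|r+u\|_p<\|r\|_p$ for some large $p$. ∎

For a set $I$ of coordinates, with complement $I'$, let $v_I$ denote the restriction of $v$ to $I$, and put
$$U_I=\{u_{I'}:u\in U,\ u_I=0\},\qquad N_I=\{f\in U^\perp:f_{I'}=0\}.$$
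The codimension of $U_I$ in $\mathbb C^{I'}$ is $c-\dim N_I$. Its dimension is less than $n$ unless every coordinate in $I$ vanishes on $U$. If $r$ is a $p$-residual for $U$, $1<p\le\infty$, then $r_{I'}$ is one for $U_I$. Furthermore,
$$\operatorname{dist}(v_{I'},U_I)\lesssim\operatorname{dist}(v,U)+|v_I|\qquad(v\in\mathbb C^m),\tag{2.2}$$
$$\operatorname{dist}(f,N_I)\lesssim|f_{I'}|\qquad(f\in U^\perp).\tag{2.3}$$
Indeed, in each case both sides are seminorms, and the left vanishes wherever the right does.

For $2\le p\le\infty$ put
$$\psi_p(t)=\min\{\sqrt p\,t,\sqrt t\},\qquad \psi_\infty(t)=\sqrt t,$$
and let $\psi_{p,d}$ be the $d$th iterate of $\psi_p$. These functions are increasing and concave, so $\psi_{p,d}(Kt)\le K\psi_{p,d}(t)$ for $K\ge1$. On bounded intervals $t\lesssim\psi_p(t)$. Also
$$\psi_{p,d}(t)\le\min\{p^{d/2}t,\ t^{1/2^d}\}.$$
The first bound is attained for $t\le p^{-(d+1)/2}$ and the second for $t\ge1/p$.

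**LEMMA 2.** *Let $c\ge2$ and $2\le p<\infty$. Let $r,s$ be $p$-residuals with $\|r\|_p,\|s\|_p\le1$, and put $\delta=\operatorname{dist}(r-s,U)$. Then there is a set $I$ with*
$$\dim N_I=2,\qquad |(r-s)_I|\lesssim\psi_p(\delta).$$

*Proof.* We first normalize. Let $a=\|r\|_p$. Since $r$ and $s$ have least norm in their cosets, $|\,\|s\|_p-a|\le\delta$. If $a\le K\delta$, where $K$ is a large constant, then $|r-s|\lesssim\delta$ and any $I$ with $\dim N_I=2$ will do. Otherwise put $f=J(r/a)$, so that $|\langle s,f\rangle-a|\le\delta$. There is then a scalar $\zeta=1+O(\delta/a)$ with $\|\zeta s\|_p=a$ and $\langle\zeta s,f\rangle>0$. Replace $r,s$ by $r/a,\ \zeta s/a$. As $|\zeta s-s|\lesssim\delta$ and $a\psi_p(\delta/a)\le\psi_p(\delta)$, it suffices to treat the case
$$\|r\|_p=\|s\|_p=1,\qquad \langle s,Jr\rangle>0,\qquad\delta\le\tfrac12.$$

Put $v=r-s$, $f=Jr$, $g=Js$. By Hölder's inequality the real numbers
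$$D=\langle v,f\rangle=1-\langle s,f\rangle,\qquad D'=-\operatorname{Re}\langle v,g\rangle=1-\operatorname{Re}\langle r,g\rangle$$
are nonnegative. Let $T=D+D'=\operatorname{Re}\langle v,f-g\rangle$. Put $\beta=\langle g,r\rangle$ and $h=g-\beta f\in U^\perp$. Since $|1-\beta|=|\langle v,g\rangle|\le\frac12$,
$$\tfrac12T\le D'+(\operatorname{Re}\beta)D=-\operatorname{Re}\langle v,h\rangle\le\delta|h|.$$
The linear map $y\mapsto y-\langle y,r\rangle f$ has norm at most $1+\sqrt m$, annihilates $f$, and takes $g-f$ to $h$. Therefore
$$T\lesssim\delta\operatorname{dist}(g-f,\mathbb Cf).\tag{2.4}$$

Let $w_j=\max\{|r_j|,|s_j|\}^{p-2}$ and $T_j=\operatorname{Re}v_j\overline{(f_j-g_j)}$, so that $T=\sum T_j$. Then
$$|f_j|,|g_j|\le w_j\le1,\qquad w_j|v_j|^2\le2T_j,\qquad |f_j-g_j|^2\le p\,w_jT_j.\tag{2.5}$$
The second estimate follows from the identity
$$2T_j=(|r_j|^{p-2}+|s_j|^{p-2})|v_j|^2+(|r_j|^{p-2}-|s_j|^{p-2})(|r_j|^2-|s_j|^2).$$
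For the third, the real derivative $DJ(z)$ is symmetric, with eigenvalues $(p-1)|z|^{p-2}$ and $|z|^{p-2}$. Averaging it over the segment from $s_j$ to $r_j$ gives $f_j-g_j=M_jv_j$ with $0\le M_j\le pw_j$, and so $M_j^2\le pw_jM_j$.

Number the coordinates so that $w_1\ge\dots\ge w_m$. Let $I=\{1,\dots,k\}$ be the shortest initial segment with $\dim N_I=2$, and put $w=w_k$. Then $N=N_{\{1,\dots,k-1\}}$ is a complex line, and its unit vectors have distance $\operatorname{dist}(f,N)/|f|$ from $\mathbb Cf$. By (2.3) and (2.5),
$$\begin{aligned}
\operatorname{dist}(g-f,\mathbb Cf)&\le\operatorname{dist}(g-f,N)+|g-f|\operatorname{dist}(f,N)/|f|\\
&\lesssim\min\{w,\sqrt{pwT}\}+w\min\{1,\sqrt{pT}\}\\
&\lesssim\min\{w,\sqrt{pwT}\}.
\end{aligned}$$
With (2.4) this gives
$$T\lesssim w\min\{\delta,p\delta^2\}=w\,\psi_p(\delta)^2.$$
If $w=0$, then $T=0$ and $r=s$. Otherwise (2.5) gives $|v_I|^2\le2T/w\lesssim\psi_p(\delta)^2$. ∎

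The lower bounds for $p\ge2$ will come from the following examples. We put $2^{-\infty}=0$.

**LEMMA 3.** *Let $1\le n\le m-2$. There are an $m\times n$ matrix of zeros and ones, of rank $n$, and constants $p_0,\sigma_0>0$ such that the following hold for $p_0\le p\le\infty$.*

(1) *For $0<\sigma\le\sigma_0$ and $t\in\{p,\infty\}$ there are a $p$-residual $r$, a $t$-residual $s$, and $u\in U$ with*
$$|s-r-u|\lesssim\sigma+2^{-p},\qquad|u|\gtrsim\psi_{p,d}(\sigma).$$

(2) *If $p<\infty$, there are a $p$-residual $r$, an $\infty$-residual $s$, and $u\in U$ with*
$$|s-r-u|\lesssim2^{-p},\qquad|u|\gtrsim\lambda_p^{1/2^d}.$$

*In both cases $|r|,|s|\gtrsim1$ and $|r|,|s|,|u|\le\frac12$.*

*Proof.* See the Appendix.

## 3. THE METRIC PROJECTIONS

Let
$$\Omega_p(\delta)=\sup\{|P_pb-P_p\tilde b|:\ |b|,|\tilde b|\le1,\ |b-\tilde b|\le\delta\}.$$

**THEOREM 1.** *Let $2\le p\le\infty$ and $0<\delta\le1$.*

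(1) *For every $A$ we have $\Omega_p(\delta)\lesssim\psi_{p,d}(\delta)$.*

(2) *For the matrix of Lemma 3 we have $\Omega_p(\delta)\gtrsim\psi_{p,d}(\delta)$.*

*In particular, $P_p$ has Lipschitz constant $O(p^{d/2})$ for finite $p$, and the maps $P_p$ are Hölder continuous of order $1/2^d$ on the unit ball, uniformly in $p$. For the matrix of Lemma 3 neither exponent can be improved.*

*Proof* (1). It is enough to show that $p$-residuals with $\|r\|_p,\|s\|_p\le1$ satisfy
$$|r-s|\lesssim\psi_{p,d}(\delta),\qquad\delta=\operatorname{dist}(r-s,U).\tag{3.1}$$
Suppose first that $p<\infty$, and use induction on $m$. The cases $n=0$ and $c=0$ are trivial. If $c=1$, the $p$-residuals form a complex line. Then $r-s$ is itself a $p$-residual, and $|r-s|\lesssim\delta$.

Let $n\ge1$ and $c\ge2$. If the $j$th coordinate vanishes on $U$, then $|r_j-s_j|\le\delta$. We apply (2.2) and the induction hypothesis to $U_{\{j\}}$, whose value of $d$ is no larger. If no coordinate vanishes on $U$, take $I$ from Lemma 2. Passing to $U_I$ lowers $n$ by at least one and $c$ by two, so it lowers $d$ by at least one. Hence, by (2.2),
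$$|r-s|\lesssim\psi_p(\delta)+\psi_{p,d-1}(C\psi_p(\delta))\lesssim\psi_{p,d}(\delta).$$
Only finitely many subspaces occur in the induction, so the constant depends only on $U$.

For $\infty$-residuals $r,s$, apply this to $(r-P_pr)/m$ and $(s-P_ps)/m$, let $p\to\infty$, and use Lemma 1.

*Proof* (2). Subdividing segments shows that
$$\Omega_p(K\delta)\le2K\,\Omega_p(\delta)\qquad(K\ge1).\tag{3.2}$$
Since $P_p$ is the identity on $U$, we have $\Omega_p(\delta)\ge\delta$. This settles any bounded range of $p$.

Let $p$ be large and put $\delta_p=p^{-(d+1)/2}$. For $\delta_p\le\delta\le\sigma_0$ use Lemma 3(1) with $t=p$ and $\sigma=\delta$. Then $P_ps=0$, $P_p(r+u)=u$, and $|s-(r+u)|\lesssim\delta$, so (3.2) gives the result. It extends to $\delta>\sigma_0$ by monotonicity. It extends to $\delta<\delta_p$ by (3.2), because $\psi_{p,d}$ is linear on $[0,\delta_p]$. The assertion about Lipschitz constants follows by homogeneity. ∎

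At the other end of the scale the exponent is in general different.

**THEOREM 2.** *Let $1<p\le2$ and $k=\min\{n,c-1\}$, and let $L_p$ be the Lipschitz constant of $P_p$.*

(1) *For every $A$ we have $L_p\lesssim(p-1)^{-k/2}$.*

(2) *For all $1\le n<m$ there is a complex matrix $A$, independent of $p$, with $L_p\gtrsim(p-1)^{-k/2}$.*

*Proof* (1). Let $r,s$ be $p$-residuals, and put $v=r-s$, $f=Jr$, $g=Js$, $\delta=\operatorname{dist}(v,U)$. Define $T_j$ and $T=\sum T_j$ as in Lemma 2. Let $w_j$ now be the mean of $|z|^{p-2}$ on the segment from $s_j$ to $r_j$, which is finite since $p>1$; put $w_j=1$ if $r_j=s_j$. Then $f_j-g_j=M_jv_j$ with $(p-1)w_j\le M_j\le w_j$. Hence
$$(p-1)w_j|v_j|^2\le T_j,\qquad|f_j-g_j|^2\le w_jT_j.$$
Arrange the weights in decreasing order. Let $I$ be the shortest initial segment with $\dim N_I=1$, and let $w$ be its last weight. Applying (2.3) to the preceding segment gives $|f-g|\lesssim\sqrt{wT}$. As $T\le\delta|f-g|$, we get $T\lesssim w\delta^2$, and so
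$$|v_I|\lesssim(p-1)^{-1/2}\delta.$$
Now repeat the induction of Theorem 1. Each use of this estimate lowers both $n$ and $c$, and no factor is lost when $n=0$ or $c=1$.

*Proof* (2). Since $L_p\ge1$, we may assume that $k\ge1$ and that $\phi=\sqrt{p-1}$ is small. It suffices to treat $n=k$, $c=k+1$. Other dimensions are reached by adjoining coordinates that are free, or identically zero, on $U$.

Put $\theta_j=(2i)^{j-k-1}$ for $1\le j\le k$, $\theta_{k+1}=0$, and $\gamma_j=2\theta_j+\theta_{j+1}$. Let $U$ consist of the vectors
$$\Big(z_1,z_1;\ z_2+z_1,z_2;\ \dots;\ z_k+z_{k-1},z_k;\ \sum\bar\gamma_jz_j\Big).$$
Define $t_{k+1}=0$ and $2t_j\cos\phi=\gamma_j-t_{j+1}e^{i\phi}$. Then $t_j=\theta_j+O(\phi)$, and
$$f=(t_1e^{i\phi},t_1e^{-i\phi};\ \dots;\ t_ke^{i\phi},t_ke^{-i\phi};\ -1)$$
lies in $U^\perp$. So $r=J^{-1}f$ is a $p$-residual with no zero coordinate. The weights $|r_l|^{p-2}=|f_l|^{(p-2)/(p-1)}$ are constant on each block. From one block to the next they decrease by a factor smaller than every power of $\phi$.

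By the implicit function theorem, the derivative $\dot u\in U$ of $P_p$ at $r$ in a direction $\dot b$ exists and satisfies $DJ(r)(\dot u-\dot b)\perp U$. Take $\dot b=(-z_0,0,\dots,0)$ with $z_0=i\operatorname{sgn}\theta_1$, and let $z_1,\dots,z_k$ be the parameters of $\dot u$. By part (1) they are $O(\phi^{-k})$.

In the real frame $\operatorname{sgn}t_j,\ i\operatorname{sgn}t_j$, the two matrices $DJ$ of block $j$, divided by their weight, are
$$\begin{pmatrix}a&\mp h\\ \mp h&a'\end{pmatrix},\qquad a\sim2\phi^2,\quad a'\sim1,\quad h\sim\phi.$$
They act on $z_j+z_{j-1}$ and $z_j$, respectively. All other terms in the $j$th orthogonality equation come from later blocks and are smaller than every power of $\phi$. If $z_{j-1}=(\xi,\eta)$ in this frame, it follows that
$$z_j=\Big(\frac{h\eta}{2a}-\frac\xi2,\ \frac{h\xi}{2a'}-\frac\eta2\Big)+o(1).$$
Thus, if $|z_{j-1}|\gtrsim1$ and $z_{j-1}$ is asymptotically perpendicular to $\theta_j$, then $|z_j|\sim|z_{j-1}|/(4\phi)$ and $z_j$ is asymptotically parallel to $\theta_j$. Consecutive $\theta_j$ are perpendicular, so $|z_k|\sim(4\phi)^{-k}$. ∎

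## 4. THE ALGORITHM

We must now compare residuals that belong to different norms.

**LEMMA 4.** *Let $2\le p<\infty$, and let $r$ be a $p$-residual with $\|r\|_p\le1$.*

(1) *There is an $\infty$-residual $\tilde r$ with $\|\tilde r\|_\infty\le\|r\|_\infty$ and $|r-\tilde r|\lesssim(\log p)/p$.*

(2) *If $s$ is an $\infty$-residual with $\|s\|_\infty\le1$, and $\delta=\operatorname{dist}(r-s,U)$, then $|r-s|\lesssim(\delta+\lambda_p)^{1/2^d}$.*

*Proof* (1). We use induction on $m$. We may assume that $r\ne0$ and $p$ is large, since otherwise $\tilde r=0$ will do. Let $|r_1|\ge\dots\ge|r_m|$, $f=Jr$, and $f_{m+1}=0$. Let $k$ be the first index with $|f_{k+1}|<|f_k|/p$, and put $I=\{1,\dots,k\}$. For $j\in I$,
$$p^{-m/(p-1)}|r_1|\le|r_j|\le|r_1|.$$
By (2.3) there is $g\in N_I$ with $|f-g|\lesssim|f_k|/p$. Thus $g_j\ne0$ and $|\operatorname{sgn}g_j-\operatorname{sgn}r_j|\lesssim1/p$ for $j\in I$. Define $\tilde r_j=|r_1|\operatorname{sgn}g_j$ on $I$. Define $\tilde r_{I'}$ by applying the induction hypothesis to $r_{I'}$ and $U_I$. Both inequalities then hold.

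It remains to check (2.1). If $u_I=0$, it holds by induction. Otherwise $\langle u,g\rangle=0$ yields $j\in I$ with $u_j\neq0$ and $\operatorname{Re}u_j\bar g_j\ge0$. For this $j$ we have $|\tilde r_j+u_j|\ge|r_1|=\|\tilde r\|_\infty$.

*Proof* (2). Part (1), and (3.1) applied to $\tilde r$ and $s$, give for every subspace
$$|r-s|\lesssim\big(\delta+(\log p)/p\big)^{1/2^d}.\tag{4.1}$$
We must remove the logarithm when $c$ is even or $c\ge2n$. If $d=0$, then $n=0$ or $c=0$, and the result is trivial. So let $d\ge1$. As long as $c>2n$ and some coordinate vanishes on $U$, delete that coordinate as in Theorem 1; this does not change $d$. We are left with two cases: either $c=2d$, or $n=d$ and no coordinate vanishes on $U$. In both cases, passing to $U_I$ lowers $d$ whenever $N_I\ne\{0\}$.

Let $a=\|r\|_p$ and $R=a+\delta$. Since $s$ has least maximum norm in its coset, $\|s\|_\infty\le R$. This settles the case $r=0$. Otherwise put $f=J(r/a)$. For $y=r$ and for $y=s$ we have $\|y\|_\infty\le R$ and $\operatorname{Re}\langle y,f\rangle\ge a-\delta$. As $\|f\|_1\le m^{1/p}$,
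$$\sum|f_j|\,|y_j-R\operatorname{sgn}f_j|^2\le2R\big(R\|f\|_1-\operatorname{Re}\langle y,f\rangle\big)\lesssim\delta+1/p.$$
Let $I=\{j:|f_j|\ge\kappa\}$, where $\kappa>0$ is a small constant. Then $N_I\ne\{0\}$, for otherwise (2.3) would give $m^{-1/2}\le|f|\lesssim\kappa$. The last display shows that
$$|(r-s)_I|\lesssim(\delta+1/p)^{1/2}.$$
Now use (2.2), and apply (4.1) to $U_I$, whose value of $d$ is at most $d-1$. Since $(\log p)/p\lesssim p^{-1/2}$, the result follows. ∎

Let $E(p,\varepsilon)$ be the supremum of $|A\hat x-P_\infty b|$ over all $b\notin U$ with $|b|\le1$ and all $f$ satisfying (1.1) and (1.2).

**THEOREM 3.** *Let $1\le n\le m-2$, $2\le p<\infty$, and $0\le\varepsilon\le1$.*

(1) *For every $A$,*
$$E(p,\varepsilon)\lesssim(\varepsilon+\lambda_p)^{1/2^d}.$$
*In particular, if the algorithm of* [3, Theorem 3] *is continued indefinitely with the norms $l^{p_\nu}$, $p_\nu\to\infty$, then its whole output sequence converges to the solution of $Ax=P_\infty b$.*

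(2) *For the matrix of Lemma 3 there is $\kappa>0$ with the following property. For each large $p$ there is $b\notin U$, $|b|\le1$, such that every $f$ satisfying* (1.1) *and* (1.2) *with $\varepsilon\le\kappa\lambda_p$ gives $|A\hat x-P_\infty b|\gtrsim\lambda_p^{1/2^d}$.*

(3) *For the same matrix, all large $p$, and all $\varepsilon\in[0,1]$,*
$$E(p,\varepsilon)\gtrsim(\varepsilon+\lambda_p)^{1/2^d}.$$

*Proof* (1). Put $a=\langle b,f\rangle\le1$. Then $r=af'$ is a $p$-residual with $\|r\|_p\le1$. By (1.2), $f'=u+\beta b+e$ with $u\in U$ and $|e|\le\varepsilon$. Pairing with $f$ gives $\beta a=1-\langle e,f\rangle$. Hence
$$r-b=au+ae-\langle e,f\rangle b,\qquad\operatorname{dist}(r-b,U)\le2\varepsilon.$$
Let $\Pi$ be the orthogonal projection onto $U$. Since $A\hat x=\Pi(b-r)$, we have, for $t=p$ and $t=\infty$,
$$A\hat x-P_tb=\Pi(s-r),\qquad s=b-P_tb.$$
For $t=\infty$, Lemma 4(2) gives the estimate, and convergence follows by homogeneity in $b$. For $t=p$, (3.1) gives in addition
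$$|A\hat x-P_pb|\lesssim\psi_{p,d}(\varepsilon)\le\varepsilon^{1/2^d}.\tag{4.2}$$

*Proof* (2). Take $r,s,u$ from Lemma 3(2), and let $b=r$. By Theorem 1,
$$|P_\infty b+u|=|P_\infty(r+u)-P_\infty s|\lesssim2^{-p/2^d}.$$
Hence $|P_\infty b|\gtrsim\lambda_p^{1/2^d}$ for large $p$, whereas $P_pb=0$. Now use (4.2) with $\kappa$ small.

*Proof* (3). Part (2) gives $E(p,0)\gtrsim\lambda_p^{1/2^d}$, since the exact dual solution satisfies (1.2) with $\varepsilon=0$. As $E$ is nondecreasing in $\varepsilon$, it remains to treat $\lambda_p\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant.

Use Lemma 3(1) with $t=\infty$ and $\sigma=\kappa'\varepsilon$, where $\kappa'$ is a small constant. For large $p$ we have $\delta=|s-r-u|\lesssim\kappa'\varepsilon$. Let $b=s$, so that $P_\infty b=0$, and let $f^0=J(r/\|r\|_p)$. Then $\langle b,f^0\rangle=\|r\|_p+O(\delta)\ne0$, so $f=\zeta f^0$ satisfies (1.1) for some $\zeta$ with $|\zeta|=1$. Its dual vector $\zeta r/\|r\|_p$ lies within $O(\delta)$ of $U+\mathbb Cb$. Thus (1.2) holds if $\kappa'$ is small enough.

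Moreover $\langle b,f\rangle f'=r+O(\delta)$, and so $A\hat x=u+O(\delta)$. Finally,
$$|u|\gtrsim\psi_{p,d}(\kappa'\varepsilon)\ge\kappa'\varepsilon^{1/2^d}.$$
Since $d\ge1$, this dominates the term $O(\delta)$ when $\varepsilon_0$ is small. ∎

These are worst-case bounds, and the extremal $b$ depends on $p$ and $\varepsilon$. Part (2) applies to every run of the algorithm. For larger tolerances, part (3) describes what the stopping test guarantees, and a particular run may do better.

The real rate $1/p$ can also fail for a single complex system. If $U$ consists of the constant vectors and $b=(1,-1,i)$, then $P_\infty b=0$, while $P_pb$ is the constant $iy$ with
$$2y(1+y^2)^{(p-2)/2}=(1-y)^{p-1}.$$
Thus $y\sim(\log p)/p$.

## APPENDIX

We prove Lemma 3 by linking problems on three points. For $y\in\mathbb C^3$ let $Z_t(y)$ be the best $l^t$ approximation to $y$ by a constant, and write $\mathbf 1=(1,1,1)$. For finite $t\ge2$, the number $Z=Z_t(y)$ satisfies
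$$\sum w_j(y_j-Z)=0,\qquad w_j=|y_j-Z|^{t-2}.\tag{A.1}$$

*Step 1. Three points.* Let $\sigma>0$, and suppose that $\phi=\max\{\sigma,1/p\}^{1/2}$ is small. Put $\mu=(2\cos\phi)^{1/(p-1)}$, with $\mu=1$ if $p=\infty$, and
$$\rho=(e^{i\phi},e^{-i\phi},-\mu),\qquad y=((1+\sigma)e^{i\phi},e^{-i\phi},-\mu).$$
Then $Z_p(\rho)=0$. Indeed, $\sum J\rho_j=0$ for finite $p$, while for $p=\infty$ the points lie on the unit circle and their convex hull contains $0$. We claim that
$$\psi_p(\sigma)/60\le|Z_t(y)|\le3\phi\qquad(\phi^{-2}\le t\le\infty).\tag{A.2}$$
This range includes $t=p$. Note also that $\psi_p(\sigma)=\sigma/\phi$.

By Lemma 1 we may take $t$ finite. Write $Z=Z_t(y)=\xi+i\eta$. By (A.1), $|\eta|\le2\phi$. Also $|y_j-Z|\le\|y\|_t=1+O(\phi^2)$, and taking real parts for $j=2,3$ gives $\xi=O(\phi^2)$. So $|Z|\le3\phi$. The real part of (A.1) now gives $w_3\le2(w_1+w_2)$.

If $|\eta|>\sigma/(8\phi)$, the claim is proved. Otherwise
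$$|y_1-Z|^2-|y_2-Z|^2=2\sigma+\sigma^2-2\sigma\operatorname{Re}(Ze^{-i\phi})-4\eta\sin\phi\ge\sigma.$$
As $|y_2-Z|^2\le2$, it follows that
$$w_1/w_2\ge(1+\sigma/2)^{(t-2)/2}\ge1+\sigma/(8\phi^2).$$
Since $\sigma\le\phi^2$, we obtain $w_1-w_2\ge w_1\sigma/(9\phi^2)$, and also $\sum w_j\le6w_1$. The imaginary part of (A.1) yields
$$\eta=\frac{((1+\sigma)w_1-w_2)\sin\phi}{\sum w_j}\ge\frac{\sigma\sin\phi}{54\phi^2}\ge\frac{\sigma}{60\phi}.$$

*Step 2. Adding a link.* For a subspace $W\subset\mathbb C^k$ put
$$W^+=\{(v,\ z+v_k,\ z,\ z):v\in W,\ z\in\mathbb C\}\subset\mathbb C^{k+3}.$$
This raises the dimension by one and the codimension by two. Fix $t\in\{p,\infty\}$. A *triple* for $W$ consists of a $p$-residual $r$, a $t$-residual $s$, and $u\in W$. Its *defect* is $|s-r-u|$ and its *gap* is $|u_k|$.

Suppose that $r,s$ are bounded and that $|r_k|,|s_k|\ge4a$, where $a\in(0,1]$ is fixed. Suppose also that the gap is positive and small and that $p$ is large. Apply Step 1 with $\sigma=|u_k|/a$ and $Z=Z_t(y)$, and choose $\alpha$ with $|\alpha|=a$ and $\alpha\sigma\rho_1=u_k$. Put
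$$r^+=(r,\alpha\rho),\qquad s^+=(s,\alpha(y-Z\mathbf 1)),\qquad u^+=(u,\ u_k-\alpha Z,\ -\alpha Z,\ -\alpha Z).$$
Then $u^+\in W^+$ and $|s^+-r^+-u^+|=|s-r-u|$. The new coordinates of $r^+$ and $s^+$ have moduli between $a/2$ and $2a$.

If $t=\infty$, then $s^+$ satisfies (2.1). For a vector of $W^+$ with $v_k=0$, this follows by treating the old and new coordinates separately. If $v_k\ne0$, it follows from (2.1) for $s$, because $|s_k|$ is at least the modulus of each new coordinate. The same applies to $r^+$ if $p=\infty$.

If $p<\infty$, replace the $k$th coordinate of $r^+$ by
$$J^{-1}(Jr_k-Jr^+_{k+1})=r_k\,J^{-1}\big(1-J(r^+_{k+1}/r_k)\big).$$
This makes $Jr^+$ orthogonal to $W^+$. The change is $O(2^{-p})$, since $|r^+_{k+1}/r_k|\le\frac12$ and $J^{-1}$ is Lipschitz near $1$ uniformly for $p\ge2$. Make the same correction in $s^+$ if $t=p<\infty$.

We obtain a triple for $W^+$ whose defect has increased by at most $O(2^{-p})$. By (A.2) its gap $a|Z|$ is at least $a\psi_p(|u_k|)/60$, and it tends to zero with $|u_k|$ and $1/p$. The construction can therefore be repeated any fixed number of times.

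*Step 3. The case $\lambda_p=1/p$.* Start with $W=\mathbb C\mathbf 1$ and add $d-1$ links. The resulting subspace has dimension $d$ and codimension $2d$.

For (1), start with the triple $(\rho,\ y-Z\mathbf 1,\ -Z\mathbf 1)$ of Step 1. It has defect $\sigma$ and gap at least $\psi_p(\sigma)/60$.

For (2), put $\phi=p^{-1/2}$ and $s=(1,-1,e^{i\phi})$, so that $Z_\infty(s)=0$. Let $Z=Z_p(s)$. By (A.1), $0\le\operatorname{Im}Z\le\phi$. Since $\sum|s_j-Z|^p\le3$, we have $\operatorname{Re}Z=O(1/p)$ and $w_j\le3$. Also
$$|s_3-Z|\ge1-\operatorname{Re}(Ze^{-i\phi})\ge1-O(1/p),$$
so $w_3\gtrsim1$. Thus $\operatorname{Im}Z=w_3\sin\phi/\sum w_j\gtrsim\phi$. The triple $(s-Z\mathbf 1,\ s,\ Z\mathbf 1)$ has defect $0$ and gap of order $p^{-1/2}$. After $d-1$ links the gap is $\gtrsim p^{-1/2^d}$.

*Step 4. The case $\lambda_p=(\log p)/p$.* Here $c=2d+1$ and $n\ge d+1$. Start with $V=\mathbb C(1,1)$ and add $d$ links. The resulting subspace has dimension $d+1$ and codimension $2d+1$.

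For (1), start with $r=s=(1,-1)$ and $u=(\sigma,\sigma)$.

For (2), we construct a triple for $V^+$ directly. Apply Step 1 with $\sigma=(\log p)/(4p)$, and put $Z=Z_\infty(y)$ and $\alpha=e^{-i\phi}$. Define $h>0$ by
$$2\sigma(h^2+\sigma^2)^{(p-2)/2}=1,$$
so that $h=1+(1+o(1))(\log p)/p$. Let
$$r=(ih-\sigma,\ -ih-\sigma,\ \alpha\rho),\qquad s=(ih,\ -ih,\ \alpha(y-Z\mathbf 1)).$$
Since $\alpha\rho_1=1$, the choice of $h$ gives $Jr_1+Jr_2+Jr_3=0$. Also $Jr_3+Jr_4+Jr_5=0$, so $r$ is a $p$-residual for $V^+$. For large $p$,
$$\|y-Z\mathbf 1\|_\infty\le\max\{1+\sigma,\mu\}\le h,$$
so $s$ is an $\infty$-residual by the argument of Step 2. Finally,
$$u=s-r=(\sigma,\ \sigma,\ \sigma-\alpha Z,\ -\alpha Z,\ -\alpha Z)\in V^+.$$
This triple has defect $0$ and, by (A.2), gap of order $\sqrt\sigma$. After the remaining $d-1$ links the gap is $\gtrsim\lambda_p^{1/2^d}$.

In both cases we reach the prescribed $m$ and $n$ by adjoining coordinates that are free, or identically zero, on the subspace, and extending $r,s,u$ by zeros. The resulting subspace has a basis of vectors of zeros and ones. Multiplying the triples by a fixed small constant completes the proof. ∎
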